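\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage[ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\minihead}[1]{{\vspace{.45em}\noindent\textbf{#1.} }}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\fro}[1]{\|#1\|_{\mathrm F}}
\newcommand{\nuc}[1]{\|#1\|_{*}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Sk}{Sk}
\DeclareMathOperator{\Mem}{Mem}
\DeclareMathOperator{\dec}{dec}
\SetKwProg{Fn}{function}{}{}
\SetKwProg{Init}{initialization}{}{}
\SetKwInput{Input}{input}

\begin{document}
\title{Sketching and Learning Quantum States in Optimal Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
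We determine how many classical bits an online learner must keep in order to predict measurements of a $d$-dimensional quantum state with average regret $\eps$. The answer is $\Theta(\sqrt d/\eps^{3/2})$. Against states of rank at most $k$, it is $\Theta(\sqrt{d\min\{k,1/\eps\}}/\eps)$. These bounds are tight up to constant factors for $\eps\ge(\log d)/\sqrt d$. Once capped at $dk$, they remain tight up to logarithmic factors down to $\eps=1/d$. They also give the size of the shortest classical description from which the expectation of an arbitrary observable can be estimated, a problem for which matching bounds were known only at constant accuracy. Our lower bound holds for any number of rounds, even on noiseless i.i.d.\ data. The matching learner handles arbitrary oblivious sequences, but needs exponentially many rounds. The results extend to the square loss and to regression over the nuclear-norm ball.
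\end{abstract}

\section{Introduction}

When observations are plentiful, the accuracy of a learner is often limited by what it can store. Quantum states are an extreme case. A state of dimension $d$ is a positive semidefinite $d\times d$ matrix $\rho$ of unit trace, and a two-outcome measurement $E$ accepts it with probability $\tr(E\rho)$. Predicting these probabilities is statistically easy: an online learner can reach average regret $\eps$ after $O(\eps^{-2}\log d)$ measurements \citep{aaronson2018}. However, the algorithms that achieve this keep a $d\times d$ matrix, and $d$ is exponential in the number of qubits.

Much smaller summaries suffice for prediction. A \emph{pure} (rank-one) state can be compressed to $\tilde O(\sqrt d/\eps)$ bits from which any acceptance probability can be estimated to within $\eps$ \citep{raz1999,gosset2019}, and $\Omega(\sqrt d)$ bits are necessary when $\eps$ is constant \citep{gavinsky2007}. These results leave open how the memory must grow with the accuracy, and whether mixed states cost more than pure ones. The gaps are large. For example, take a mixed state on $50$ qubits and $\eps=2^{-10}$. Ignoring constants, the known bounds place its shortest description anywhere between $2^{30}$ and $2^{45}$ bits. Moreover, a short description does not by itself give a small learner, since the compression algorithms start from the entire state.

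In this work, we close these gaps for both compression and learning (Table~\ref{tab:bounds}). The optimal memory grows as the square root of the rank until the rank reaches $1/\eps$, and then stops growing. For unrestricted states it is $\Theta(\sqrt d/\eps^{3/2})$, or $2^{40}$ bits in the example above. Equivalently, the best long-run average regret with $S$ bits is $(\sqrt d/S)^{2/3}$, up to logarithmic factors, over the whole range $\sqrt d\le S\le d^2$.

\begin{table}[h]\centering
\begin{tabular}{@{}llll@{}}\toprule
States & Earlier lower bound & Earlier upper bound & This work\\\midrule
Pure & $\Omega(\sqrt{d/\eps}+1/\eps^{2})$ & $\tilde O(\sqrt d/\eps)$ & $\Theta(\sqrt d/\eps)$\\
Arbitrary & $\Omega(\sqrt{d/\eps}+1/\eps^{2})$ & $\tilde O(\sqrt d/\eps^{2})$ & $\Theta(\sqrt d/\eps^{3/2})$\\\bottomrule
\end{tabular}
\caption{Bits needed for accuracy $\eps\ge(\log d)/\sqrt d$. The earlier bounds are those that follow from work on compression (Section~\ref{sec:related}). The new bounds hold for both compression and online learning.}
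\label{tab:bounds}
\end{table}

The intuition for the upper bound is that small eigenvalues can share storage. If we hash the tail eigenvectors of $\rho$ into $1/\eps$ signed superpositions, their cross terms disturb any fixed measurement by only $O(\eps)$. The lower bound is our main technical contribution. It shows that no scheme can avoid these cross terms, however nonlinear its decoder: an accurate description must carry about $\sqrt{d/\eps}$ bits on each of $1/\eps$ different directions.

Our contributions are as follows:
\begin{itemize}
\item We prove that estimating measurements of rank-$k$ states to accuracy $\eps\ge(\log d)/\sqrt d$ requires $\Omega(\sqrt{d\min\{k,1/\eps\}}/\eps)$ bits, and we give a sketch of this size. For smaller $\eps$, our bounds match up to logarithmic factors.
\item We show that no-regret learning needs the same memory as compression, up to constant factors. The reduction uses an algorithm that competes with $N$ experts in $O(\log(N/\eps))$ bits.
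\item We derive tight memory bounds for the square loss and for trace regression, and a storage bound for classical shadows.
\end{itemize}

\section{Related Work}\label{sec:related}

\minihead{Learning Quantum States} \citet{aaronson2007} showed that states are PAC learnable from a number of examples logarithmic in $d$, and \citet{aaronson2018} extended this to regret minimization. Neither work restricts memory. \citet{gong2025} prove an $\Omega(d^2)$ memory bound for the matrix experts problem, in which the learner outputs an entire matrix in each round. Our learner sees the measurement and outputs one number. For online PCA, the question of \citet{garber2019} on linear memory was recently answered in \citet{pca2026}. That setting has linear losses and vector outputs, whereas we allow nonlinear losses and memory far below $d$.

\minihead{Compressed Descriptions of States} \citet{raz1999} gave an $O(\sqrt d)$-bit protocol for the vector-in-subspace problem, which we use as a subroutine. \citet{gosset2019} gave an efficient $\tilde O(\sqrt d/\eps)$-bit description of pure states. Sampling $1/\eps^2$ pure states from a mixture and describing each at constant variance gives $\tilde O(\sqrt d/\eps^2)$ bits for mixed states. In the other direction, the partial matching problem of \citet{gavinsky2007} with $\Theta(\eps d)$ edges gives $\Omega(\sqrt{d/\eps})$, and Gap-Hamming gives $\Omega(1/\eps^2)$ for $\eps\ge1/\sqrt d$ \citep{woodruff2004}. To our knowledge, these were the best available bounds.

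\minihead{Experts with Bounded Memory} Following \citet{srinivas2022} and \citet{pengzhang2023}, \citet{peng2023} achieved regret $\tilde O(\sqrt{NT})$ against $N$ experts with $\mathrm{polylog}(NT)$ bits. In our application $\log N$ is the size of the sketch, so we can afford only $O(\log N)$ bits. We obtain this at the price of a longer horizon. We borrow the choice of a random time scale from \citet{drucker2013} and \citet{feige2017}. The latter also follow a single policy for as long as it meets a target value.

\minihead{Techniques} Storing heavy items exactly and hashing the rest is familiar from frequency estimation \citep{roy2016} and from sketched linear classifiers \citep{tai2018}. We apply it to a spectrum, using the Count-Sketch of \citet{charikar2002}. Hypercontractivity underlies the lower bounds of \citet{gavinsky2007} and \citet{klartag2011}, which show that a short message reveals almost nothing about the answer. Our messages are long enough to reveal a great deal, so we first remove the directions on which they concentrate. This step is a subspace analogue of the density-restoring partitions of \citet{goos2017}. Coupling Haar and Gaussian matrices to obtain hypercontractive estimates appears in \citet{ellis2024}. Our passage between learners and sketches uses a minimax argument as in \citet{feldman2014} and the derandomization of \citet{newman1991}.

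\section{Background}

Section~\ref{sec:random} lists the facts about random matrices that we need, and Section~\ref{sec:online} describes the learning protocol.

\minihead{Conventions and Notation} We write $\|A\|$, $\fro A$ and $\nuc A$ for the spectral, Frobenius and nuclear norms, and $\langle A,A'\rangle=\tr(A^TA')$ for real matrices. A \emph{measurement} is a Hermitian matrix $0\preceq E\preceq I$. A \emph{frame} is a real matrix with orthonormal columns, and $P_H$ is the orthogonal projector onto a subspace $H$. A \emph{Gaussian} $n\times q$ matrix has i.i.d.\ $N(0,1/n)$ entries. The letters $c,C$ denote positive absolute constants that may change from line to line.

\subsection{Gaussian and Haar Matrices}\label{sec:random}

\begin{lemma}[\citealp{nelson1973}]\label{lem:hyper}
Let $x,x'$ be jointly Gaussian standard vectors with cross-covariance $\gamma I$, where $0\le\gamma\le1$. For nonnegative functions $f,f'$ we have $\Ex f(x)f'(x')\le\|f\|_{L^{1+\gamma}}\|f'\|_{L^{1+\gamma}}$.
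\end{lemma}

\begin{lemma}[Bartlett decomposition; see \citealp{muirhead1982}]\label{lem:bartlett}
For $q\le n$, a Gaussian $n\times q$ matrix factors as $OT$, where $O$ is a uniform frame and $T$ is an independent upper triangular matrix. The entries of $T$ are independent, with $T_{ij}\sim N(0,1/n)$ for $i<j$, $T_{ii}>0$, and $nT_{ii}^2\sim\chi^2_{n-i+1}$.
\end{lemma}

We also use the fact that a Haar orthogonal matrix $B$, conditioned on a product $Bx$ or $B^Tx$, is uniform among the orthogonal matrices with that product. By induction, the same holds after any sequence of adaptively chosen products.

\subsection{Online Learning of States}\label{sec:online}

In round $t=1,\dots,T$, the learner receives a measurement $E_t$, predicts $\hat y_t\in[0,1]$, and then receives a convex $1$-Lipschitz loss $\ell_t:[0,1]\to[0,1]$. Its regret against rank $k$ is
\[
\sum_{t=1}^T\ell_t(\hat y_t)-\min_{\rho:\ \mathrm{rank}\,\rho\le k}\ \sum_{t=1}^T\ell_t(\tr(E_t\rho)).
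\]
The sequence $(E_t,\ell_t)$ is \emph{oblivious}: it is arbitrary, but fixed before the learner tosses its coins.

\section{Problem Statement}

We study two measures of memory. The first concerns a state that is known to the encoder.

\begin{definition}[State Sketching]
An $S$-bit sketch consists of a shared random seed, a possibly randomized encoder that maps a state and the seed to an $S$-bit message, and a decoder that maps the message, the seed and a measurement $E$ to a number $\hat y\in[0,1]$. We let $\Sk(d,k,\eps)$ be the least $S$ for which some sketch satisfies $\Ex|\hat y-\tr(E\rho)|\le\eps$ for every $E$ and every $\rho$ of rank at most $k$.
\end{definition}

Asking instead for error $O(\eps)$ with probability $2/3$ changes the size by at most a factor $O(\log(1/\eps))$, by Markov's inequality and the median trick. The second measure concerns a learner that sees only a stream.

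\begin{definition}[Memory-Bounded State Learning]
An $S$-bit learner carries at most $S$ bits from each round to the next. Its computation within a round is unrestricted. We let $\Mem(d,k,\eps)$ be the least $S$ for which, at some horizon $T$, an $S$-bit learner has expected regret at most $\eps T$ against rank $k$ on every oblivious sequence.
\end{definition}

Our lower bound allows the learner free access to the round number and to a persistent random string. Our algorithm uses neither. Throughout, we write
\[
\kappa=\min\{k,1/\eps\},\qquad S_*=\min\Big\{\frac{\sqrt{d\kappa}}{\eps},\ d\kappa\Big\}.
\]
The first term attains the minimum when $\eps\ge1/\sqrt d$. For $k=d$ we have $S_*=\sqrt d/\eps^{3/2}$ for all $\eps\ge1/d$.

\section{Sketching and Learning a State}

We first describe the sketch, and then a learner that searches among its messages.

\subsection{The Sketch}

\minihead{Reducing the Rank} Let $\rho=\sum_i\lambda_iv_iv_i^*$ with $\lambda_1\ge\lambda_2\ge\cdots$, and let $r=\lceil2/\eps\rceil$. If $k\le2r$, set $\rho'=\rho$. Otherwise, give each $i>r$ an independent uniform bucket $h(i)\in\{1,\dots,r\}$ and an independent uniform sign $\zeta_i$, and set
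\begin{equation}\label{eq:reduce}
\rho'=\sum_{i\le r}\lambda_iv_iv_i^*+\sum_{j=1}^rz_jz_j^*,\qquad z_j=\sum_{i>r:\ h(i)=j}\zeta_i\sqrt{\lambda_i}\,v_i .
\end{equation}
In both cases $\rho'$ is a state of rank at most $q=\min\{k,2r\}=\Theta(\kappa)$.

\minihead{Encoding} Write $\rho'=ZZ^*$, where $Z$ has $q$ orthogonal columns. Multiplying $Z$ by the unitary $q\times q$ Fourier matrix makes all column norms equal. Hence $\rho'=\frac1q\sum_jw_jw_j^*$ for unit vectors $w_j$. We encode each $w_j$ in $s$ bits with the random code of \citet{raz1999}.

\minihead{Queries} The codeword $\phi_j$ chosen for $w_j$ satisfies $\Ex\phi_j\phi_j^*=\beta w_jw_j^*+(1-\beta)I/d$, where $\beta$ depends only on $s$ and $d$ (Lemma~\ref{lem:code}). The decoder inverts this relation and averages. Algorithm~\ref{alg:sketch} summarizes the procedure.

\begin{algorithm}[h]
\DontPrintSemicolon
\Input{dimension $d$, rank $k$, accuracy $\eps$, code length $s$}
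\Init{}{the seed consists of $q$ independent lists of $2^s$ uniform unit vectors in $\mathbb C^d$\;}
\Fn{\textnormal{\texttt{Encode}}$(\rho)$}{
form $\rho'=\frac1q\sum_jw_jw_j^*$ as above\;
for each $j$, store the index of the vector $\phi_j$ in list $j$ that maximizes $|\phi_j^*w_j|$\;}
\Fn{\textnormal{\texttt{Query}}$(E)$}{
\Return $\frac1{q\beta}\sum_j\big(\phi_j^*E\phi_j-(1-\beta)\tr(E)/d\big)$, clipped to $[0,1]$\;}
\caption{Sketch of a Quantum State}\label{alg:sketch}
\end{algorithm}

\subsection{The Learner}

We treat every possible message as an expert. There is room to remember only a constant number of experts, and Algorithm~\ref{alg:learn} remembers one. It also keeps a target loss $v$ and a credit $\chi$. The current expert earns credit by beating the target and is replaced when its credit runs out. The target falls slowly and rises at each replacement, which keeps replacements rare. Updates take place only on a random subset of the rounds, whose density is itself chosen at random.

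\begin{algorithm}[h]
\DontPrintSemicolon
\Input{number of experts $N$, accuracy $\eps\le1/10$ with $1/\eps$ an integer}
\Init{}{
$\eta\leftarrow\eps^4/N$,\quad $L\leftarrow N/\eps^3$,\quad $b\leftarrow N/\eps^5$,\quad $J\leftarrow\eps^{-8}$\;
draw a scale $j\in\{0,\dots,J-1\}$ and an expert $i$ uniformly;\quad $v\leftarrow0$,\quad $\chi\leftarrow1/\eps$\;}
\Fn{\textnormal{\texttt{Round}}}{
follow expert $i$, and let $x$ be its loss rounded up to a multiple of $\eps$\;
mark the round with probability $b^{-j}$\;
\If{the round is marked}{
$\chi\leftarrow\min\{\chi+v-x,\,L\}$, and then $v\leftarrow\max\{v-\eta,\,0\}$\;
\lIf{$\chi<0$}{redraw $i$ uniformly, $\chi\leftarrow1/\eps$, $v\leftarrow v+\eta/\eps^2$}}}
\caption{Learning with One Stored Expert}\label{alg:learn}
\end{algorithm}

\section{Theoretical Analysis}

We first determine the size of the optimal sketch, and then transfer the result to the online setting.

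\subsection{Sketching Setting}

\begin{theorem}\label{thm:upper}
Let $1\le k\le d$ and $0<\eps\le1/2$. Then $\Sk(d,k,\eps)\le Cd\kappa\log(1/\eps)$. If $\eps\ge C/\sqrt{d\kappa}$, then Algorithm~\ref{alg:sketch} gives
\[
\Sk(d,k,\eps)\le C\sqrt{d\kappa}/\eps,
\]
and its estimate before clipping is unbiased with variance at most $\eps^2$.
\end{theorem}

\begin{theorem}\label{thm:lower}
There are constants $d_0,\eps_0>0$ such that, for $d\ge d_0$ and $1\le k\le d$,
\[
\Sk(d,k,\eps)\ge\begin{cases}cS_*&\text{if }(\log d)/\sqrt d\le\eps\le\eps_0,\\ cS_*/\log d&\text{if }1/d\le\eps<(\log d)/\sqrt d.\end{cases}
\]
\end{theorem}

The proofs are in Appendices~\ref{app:upper} and~\ref{app:lower}. We outline the lower bound here.

The hard state encodes $UV^T/r$ for two random frames $U,V$ with $r\approx\kappa$ columns. The query is a random orthogonal matrix $F$ that maps $V$ to $UB$, where $B$ is a random orthogonal $r\times r$ matrix. The decoder must then estimate $\tr B$ to within about $r\eps$. Adding Gaussian noise to the query makes the decoder differentiable, with a gradient of Frobenius norm about $r\eps\sqrt d$. In order to follow $\tr B$ as $B$ rotates, the restriction of this gradient to the frames must have nuclear norm $\Omega(r)$. If the message spends $s$ bits on each direction of the frames, then that nuclear norm is at most about $s\sqrt r/d$ times the Frobenius norm. This forces $rs\gtrsim\sqrt{dr}/\eps$.

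The difficulty is that a message need not spend its bits evenly, and a nonlinear decoder could rely on different directions for different queries. We therefore expose the heavily described directions before looking at the rest of the query. A second-moment argument then shows that the query creates no significant new ones.

\minihead{Dependence on Rank} For $k=1$, Theorem~\ref{thm:lower} shows that the description of \citet{gosset2019} is optimal in $\eps$ as well as in $d$, up to its logarithmic factors. For $\eps\ge(\log d)/\sqrt d$, mixed states cost a factor $\Theta(1/\sqrt\eps)$ more than pure states.

\minihead{Dependence on Accuracy} Averaging independent constant-accuracy sketches gives the rate $1/\eps^2$, so it is strictly suboptimal. The optimal size reaches the parameter count $d^2$ at $\eps=1/d$.

\subsection{Online Setting}

\begin{theorem}\label{thm:equiv}
For $1\le k\le d$ and $0<\eps\le1/10$,
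\[
\Sk(d,k,4\eps)\le\Mem(d,k,\eps)\le C\,\Sk(d,k,\eps/C)+C\log(d/\eps).
\]
The lower bound holds even if the learner need only succeed when the $E_t$ are i.i.d.\ and $\ell_t(y)=|y-\tr(E_t\rho)|$ for a fixed $\rho$. The learner in the upper bound succeeds at every horizon $T\ge\exp(CS/\eps^8)$, where $S$ is the right-hand side above.
\end{theorem}

The proof is in Appendix~\ref{app:equiv}. Rescaling $\eps$ by a constant changes $S_*$ by a constant factor. Also, $S_*=\Theta(d\kappa)$ whenever the second part of Theorem~\ref{thm:upper} does not apply. Theorems~\ref{thm:upper}--\ref{thm:equiv} therefore combine into our main result.

\begin{theorem}\label{thm:main}
There are constants $d_0,\eps_0>0$ such that, for $d\ge d_0$, $1\le k\le d$ and $(\log d)/\sqrt d\le\eps\le\eps_0$,
\[
\Mem(d,k,\eps)=\Theta\left(\frac{\sqrt{d\min\{k,1/\eps\}}}{\eps}\right).
\]
For all $1/d\le\eps\le\eps_0$ we have $cS_*/\log d\le\Mem(d,k,\eps)\le CS_*\log d$.
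\end{theorem}

\section{Applications}

In this section, $\eps$ lies in the range where Theorem~\ref{thm:main} is tight up to constants.

\subsection{Square Loss}\label{sec:square}

Let $\ell_t(y)=(y-y_t)^2$ with $y_t\in[0,1]$. The memory needed for average regret $\eps^2$ is then $\Theta(S_*)$; see the end of Appendix~\ref{app:equiv}. Against arbitrary states, the best average regret with $S$ bits thus scales as $(\sqrt d/S)^{4/3}$.

\subsection{Trace Regression}

Consider the predictors $F\mapsto\langle F,X\rangle$ on real $d\times d$ matrices, with $\|F\|\le1$ and $\nuc X\le1$. Equation~\eqref{eq:embed} below embeds this problem into state learning in dimension $2d+1$. Our lower bound is proved directly for the bilinear problem, and the proof of Theorem~\ref{thm:equiv} applies unchanged. Hence average regret $\eps$ over the nuclear-norm ball takes $\Theta(\sqrt d/\eps^{3/2})$ bits.

\subsection{Storage of Classical Shadows}

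A classical shadow is a record, obtained by measuring copies of $\rho$, from which observables chosen later can be estimated \citep{huang2020}. Any such procedure is a randomized encoder. By Theorem~\ref{thm:lower}, a shadow of an arbitrary state with mean error $\eps$ on every measurement must occupy $\Omega(\sqrt d/\eps^{3/2})$ bits. This holds for any number of copies, even if they are measured jointly.

\section{Discussion}

\minihead{Number of Rounds} Our results characterize memory alone. The lower bound holds at every horizon, but our learner needs a horizon exponential in its memory. We do not know whether $O(S_*)$ bits suffice with $\mathrm{poly}(d/\eps)$ rounds.

\minihead{Adaptive Adversaries} The lower bound applies to adversaries that react to the predictions. The upper bound does not, because such an adversary can learn which sketch is stored. The optimal memory in that model remains open.

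\minihead{Very High Accuracy} For $\eps<(\log d)/\sqrt d$ a logarithmic gap remains. In the lower bound it comes from nets over $r\times r$ rotations and from the comparison of frames with Gaussian matrices.

\section{Conclusions}

We determined the classical memory needed to sketch a quantum state and to learn one online, as a function of dimension, rank and accuracy. For arbitrary states the answer is $\sqrt d/\eps^{3/2}$. The lower bound measures how well the gradient of an arbitrary decoder can align with a hidden subspace. This approach may also apply to other low-rank prediction problems in which short messages are already informative.

\appendix
\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

We analyze the two stages of the sketch separately.

\begin{lemma}\label{lem:rank}
For every measurement $E$, the state in \eqref{eq:reduce} satisfies $\Ex\tr(E\rho')=\tr(E\rho)$ and $\Var\tr(E\rho')\le2/r^2$.
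\end{lemma}
\begin{proof}
Let $E_{ij}=v_i^*Ev_j$. Then
\[
\tr(E\rho')-\tr(E\rho)=2\sum_{r<i<j}\mathbf 1[h(i)=h(j)]\,\zeta_i\zeta_j\sqrt{\lambda_i\lambda_j}\ \mathrm{Re}\,E_{ij}.
\]
The terms are centered and uncorrelated, so the variance is at most $\frac2r\sum_{i,j>r}\lambda_i\lambda_j|E_{ij}|^2$. Now use $\lambda_j\le1/r$ for $j>r$ and $\sum_j|E_{ij}|^2\le1$.
\end{proof}

\begin{lemma}\label{lem:code}
Let $8\le s\le d$, let $w$ be a unit vector, and let $\phi$ maximize $|\phi^*w|$ among $2^s$ independent uniform unit vectors. Then $\Ex\phi\phi^*=\beta ww^*+(1-\beta)I/d$ with $\beta=\beta(s,d)\ge s/(8d)$. Moreover, $\Var(\phi^*E\phi)\le C/d$ for every measurement $E$.
\end{lemma}
\begin{proof}
Up to a phase, $\phi=\sqrt\alpha\,w+\sqrt{1-\alpha}\,u$, where $u$ is uniform on the unit sphere of $w^\perp$ and independent of $\alpha$. This gives the formula for the mean, with $\beta=(d\,\Ex\alpha-1)/(d-1)$.

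The squared overlap of a single uniform vector with $w$ exceeds $x$ with probability $(1-x)^{d-1}$. Hence $\alpha=1-e^{-Y/(d-1)}$, where $Y$ is the maximum of $2^s$ standard exponentials. Since $\Pr[Y\ge s\log2]\ge1/2$, we get $\Ex\alpha\ge(1-2^{-s/d})/2\ge s/(4d)$, and so $\beta\ge s/(8d)$. Since $\Var Y\le\pi^2/6$, we also get $\Var\alpha\le C/d^2$. Finally,
\[
\phi^*E\phi=\alpha\,w^*Ew+2\sqrt{\alpha(1-\alpha)}\,\mathrm{Re}(w^*Eu)+(1-\alpha)\,u^*Eu .
\]
Given $\alpha$, the mean of this expression is a $1$-Lipschitz function of $\alpha$. Its conditional variance is $O(1/d)$, because $\Ex|w^*Eu|^2\le1/(d-1)$ and $\Var(u^*Eu)\le1/d$.
\end{proof}

Given $\rho'$, the $q$ codes are independent. The estimate is therefore unbiased with variance at most $2/r^2+Cd/(qs^2)$. This is at most $\eps^2$ for $s=\lceil C\sqrt{d/q}/\eps\rceil$, and the hypothesis on $\eps$ ensures $s\le d$. The message has $qs=O(\sqrt{d\kappa}/\eps)$ bits.

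For the other bound, round the factor $Z$ of $\rho'$ to an $(\eps/8)$-net of the Frobenius unit sphere in $\mathbb C^{d\times q}$. This takes $O(dq\log(1/\eps))$ bits and moves $\rho'$ by at most $\eps/4$ in nuclear norm. The total mean error is at most $\eps/\sqrt2+\eps/4\le\eps$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Let $n=\lfloor(d-8)/16\rfloor$, which we assume is sufficiently large. Fix an integer $r$ with $8\le r\le n/\log n$ and $r\le\max\{8,k\}$. We choose its value at the end.

\minihead{A Bilinear Problem} For $U,V\in\R^{n\times r}$ of Frobenius norm at most $\sqrt r$, let $Z$ consist of $U/\sqrt{2r}$, stacked on $V/\sqrt{2r}$ and on one more row that makes $\fro Z=1$. For nonzero $F\in\R^{n\times n}$,
\begin{equation}\label{eq:embed}
E_F=\frac I2+\frac1{2\|F\|}\begin{pmatrix}0&F&0\\F^T&0&0\\0&0&0\end{pmatrix}\qquad\text{satisfies}\qquad\tr(E_FZZ^T)=\frac12+\frac{\langle F,UV^T\rangle}{2r\|F\|}.
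\end{equation}
The state $ZZ^T$ has rank at most $r$. If $r>k$, then $r=8$, and we use instead the pure state $\mathrm{vec}(Z)$ and the measurement $E_F\otimes I_8$. In both cases the dimension is at most $d$.

Take the median of five independent copies of an optimal sketch, and put $S=5\Sk(d,k,\eps)$. The error of the median exceeds $t$ with probability at most $10(\eps/t)^3$, so its mean square is at most $16\eps^2$. By \eqref{eq:embed}, we can estimate $\langle F,UV^T\rangle$ from one of at most $e^S$ messages, with root mean square error at most $8r\eps\|F\|$. The estimate is at most $r\|F\|$ in absolute value.

\minihead{Smoothing the Encoder} Let $\pi$ be the projection of $\R^{n\times r}$ onto the Frobenius ball of radius $\sqrt r$. On an arbitrary input $(U,V)$, we let the encoder apply $\pi$ to both matrices, add noise $z\in\R^{2nr}$ with density proportional to $\exp(-n^4\|z\|_2)$, apply $\pi$ again, and then encode. If $U,V$ are frames, this moves $UV^T$ by at most $\sqrt{2r}\|z\|_2$ in nuclear norm. Since $\Ex\|z\|_2^2\le(3r/n^3)^2$ and $\eps\ge1/d$, the root mean square error on frames is now at most $9r\eps\|F\|$.

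\minihead{The Hard Distribution} Let $U$ be a uniform $n\times r$ frame, let $F\in O(n)$ and $B\in O(r)$ be Haar, and let $W$ be an $n\times n$ Gaussian matrix, all independent. Put $V=F^TUB$. The encoder receives $(U,V)$ and produces a message $M$. The decoder receives $F+W$. We have
\[
F=UBV^T+F_\perp,\qquad F_\perp=(I-UU^T)F,\qquad\langle F,UV^T\rangle=\tr B .
\]
For fixed $R\in O(r)$, replacing $(B,F)$ by $(RB,(I+U(R-I)U^T)F)$ preserves the joint law and leaves $U,V,F_\perp$ unchanged. Hence $B$ is independent of $(U,V,F_\perp,M)$. Also, $U$ and $V$ are independent uniform frames.

We have $\Ex\|F+W\|^2\le C$ and $\langle W,UV^T\rangle\sim N(0,r/n)$. We can therefore fix the seed so that the decoders $\dec_m$ satisfy
\begin{equation}\label{eq:delta}
\delta:=\Big(\Ex\big(\dec_M(F+W)-\tr B\big)^2\Big)^{1/2}\le Cr\eps+\sqrt{r/n}.
\end{equation}
Our goal is to show that if $\delta\le1/4$, then
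\begin{equation}\label{eq:goal}
1\le C\delta\left(\frac{S}{r^{3/2}\sqrt n}+\min\Big\{\frac{r\log n}{\sqrt n},\ \sqrt{\log n}\Big\}\right).
\end{equation}

\minihead{Two Gaussian Estimates} The first estimate lets us replace frames by Gaussian matrices.

\begin{lemma}\label{lem:transfer}
Let $q\le n/2$, let $O$ be a uniform $n\times q$ frame, and let $G$ be Gaussian of the same size. Suppose $\Phi\ge0$ satisfies $\Phi(X)\le C_1\Phi(X')$ whenever $X$ is a frame and $\fro{X-X'}\le n^{-5}$. Then $\Ex\Phi(O)\le C_1n^{Cq^2}\,\Ex\Phi(G)$.
\end{lemma}
\begin{proof}
Write $G=OT$ as in Lemma~\ref{lem:bartlett}. Each entry above the diagonal is within $n^{-6}$ of $0$ with probability at least $cn^{-6}$. The $\chi^2_{n-i+1}$ density is at least $c/\sqrt n$ near its mean, and its logarithmic derivative is at least $-1/2$. It is therefore at least $ce^{-q}/\sqrt n$ near $n$, so each diagonal entry is within $n^{-6}$ of $1$ with probability at least $ce^{-q}n^{-6}$. Thus $\fro{G-O}=\fro{T-I}\le n^{-5}$ with probability at least $n^{-Cq^2}$, independently of $O$.
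\end{proof}

The second estimate bounds the self-correlation of a function that is not concentrated on any low-dimensional set of directions.

\begin{lemma}\label{lem:spread}
Let $X,X'$ be random matrices with $q$ columns each, such that the rows of $(X,X')$ are i.i.d.\ centered Gaussian vectors with covariance proportional to $\left(\begin{smallmatrix}I&Q\\Q^T&I\end{smallmatrix}\right)$. Let $\mu,\sigma>0$, and suppose $f\ge0$ satisfies $\Ex[f(X)\mid XP_A]\le\mu e^{\sigma\dim A}$ for every subspace $A\subseteq\R^q$. Then
\[
\Ex f(X)f(X')\le\mu^2e^{2\sigma\nuc Q}.
\]
\end{lemma}
\begin{proof}
Assume $\mu=1$. Rotate $X$ and $X'$ by the left and right singular vectors of $Q$. The pairs of corresponding columns become independent, with correlations $\gamma_1\ge\dots\ge\gamma_q$ equal to the singular values of $Q$. Both rotated copies of $f$ satisfy the hypothesis.

Put $a_i=1/(1+\gamma_i)$ and $a_{q+1}=1$. For either copy, let $N_q=f$, and let $N_{i-1}$ be the $L^{1/a_i}$ norm of $N_i$ with respect to column $i$. Applying Lemma~\ref{lem:hyper} to columns $q,q-1,\dots,1$ in turn bounds $\Ex f(X)f(X')$ by the product of the two values of $N_0$.

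Let $f_i\le e^{\sigma i}$ be the expectation of $f$ given the first $i$ columns. We claim that $N_i\le b_if_i^{a_{i+1}}$, where $b_q=1$ and $b_{i-1}=b_ie^{\sigma i(a_{i+1}-a_i)}$. This is clear for $i=q$. Since $a_{i+1}\ge a_i$, the inductive step is
\[
N_{i-1}\le b_i\big(\Ex_i f_i^{a_{i+1}/a_i}\big)^{a_i}\le b_i\,e^{\sigma i(a_{i+1}-a_i)}f_{i-1}^{a_i},
\]
where $\Ex_i$ integrates column $i$. Hence $\log N_0\le\sigma\sum_ii(a_{i+1}-a_i)=\sigma\sum_i(1-a_i)\le\sigma\sum_i\gamma_i$.
\end{proof}

\minihead{Partial Likelihoods} Let $p_m(U,V)$ be the probability of message $m$ on input $(U,V)$. Discard the messages for which $p_m$ vanishes identically. Because of the added noise, every other $\log p_m$ is an $n^4$-Lipschitz function of $(\pi(U),\pi(V))$. For subspaces $H,H'\subseteq\R^r$, define
\[
\psi_m(H,H')=\Ex_{G,G'}\ p_m\big(UP_H+GP_{H^\perp},\ VP_{H'}+G'P_{H'^\perp}\big),
\]
where $G,G'$ are independent Gaussian matrices. This is a function of $UP_H$ and $VP_{H'}$, and $\sum_m\psi_m(H,H')=1$. If $U,V$ are independent Gaussian matrices, it is the conditional expectation of $p_m$ given these two projections.

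Let $\tau=C_0r^2\log n$ for a sufficiently large constant $C_0$, and let $s=4(S+\tau)/r$. For subspaces $K,K'$ define the weight
\[
w_m(K,K')=\min\left\{1,\ \inf_{H\supseteq K,\ H'\supseteq K'}e^{\tau+s\Delta}\,\frac{\psi_m(K,K')}{\psi_m(H,H')}\right\},
\]
where $\Delta=\dim H-\dim K+\dim H'-\dim K'$.

We will use the following \emph{stability property}. Specify each subspace by the first columns of a matrix in $O(r)$. Then $p_m$, $\psi_m$ and $w_m$ change by a factor of at most $2$ if $U,V$ move away from frames by $O(n^{-5})$ in Frobenius norm and the specifying matrices move by $n^{-5}$ in spectral norm. To see this, let the first $i$ columns $\Gamma_{\le i}$ of $\Gamma\in O(r)$ span $H$. Then $\pi(UP_H+GP_{H^\perp})$ has the law of $\pi([U\Gamma_{\le i},\tilde G])\Gamma^T$ for a Gaussian matrix $\tilde G$. The map $\pi$ is $1$-Lipschitz and has norm at most $\sqrt r$. So for each $\tilde G$ this matrix moves by $O(\sqrt r\,n^{-5})=o(n^{-4})$. The same holds for $V$. For $w_m$, apply the bound to each term of the infimum, specifying $H\supseteq K$ by $\Gamma\,\mathrm{diag}(I,\Gamma')$ when $\Gamma$ specifies $K$.

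Stability allows us to use Lemma~\ref{lem:transfer}, and also to take union bounds over $n^{-5}$-nets of $O(r)$. Each of these operations costs a factor $n^{O(r^2)}$. We choose $C_0$ so that $e^\tau$ exceeds $n^4$ times the product of the boundedly many such factors that occur below.

\minihead{Exposing the Heavy Directions} Given $(U,V,M)$, we reveal part of $B$ by the following procedure, which maintains $K=BK'$. Start with $K=K'=\{0\}$. While $w_M(K,K')<1$, choose $H\supseteq K$ and $H'\supseteq K'$ such that
\[
\psi_M(H,H')>e^{\tau+s\Delta}\psi_M(K,K'),
\]
by a fixed measurable rule that depends only on $(U,V,M,K,K')$. Reveal $B^T$ on $H$ and $B$ on $H'$, and set $K\leftarrow H+BH'$ and $K'\leftarrow B^TH+H'$. Each step increases $\dim K$ by at least $1$ and at most $\Delta$. The procedure therefore ends, with $w_M(K,B^TK)=1$.

\begin{lemma}\label{lem:few}
There is an event $\mathcal G$, determined by $(U,V,M)$ and of probability at least $3/4$, on which the procedure ends with $\dim K\le r/4$ for every $B$.
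\end{lemma}
\begin{proof}
Suppose first that $U,V$ are independent Gaussian matrices. For fixed $H\subseteq K$ and $H'\subseteq K'$,
\[
\sum_m\Ex\left[p_m\frac{\psi_m(H,H')}{\psi_m(K,K')}\right]=\sum_m\Ex\,\psi_m(H,H')=1,\qquad\sum_m\Ex\left[\frac{p_m}{\psi_m(\{0\},\{0\})}\right]\le e^S .
\]
Transfer both bounds to uniform frames by Lemma~\ref{lem:transfer}. Then apply Markov's inequality, a union bound over nets of nested subspaces, and stability. With probability at least $3/4$, we obtain $\psi_M(\{0\},\{0\})\ge e^{-S-\tau}$ and $\psi_M(K,K')\ge e^{-\tau}\psi_M(H,H')$ for all such nested pairs. This is the event $\mathcal G$.

On $\mathcal G$, each step of the procedure multiplies $\psi_M(K,K')$ by at least $e^{s\Delta}$. Since $\psi_M\le1$, the final dimension is at most $(S+\tau)/s=r/4$.
\end{proof}

\minihead{The Restricted Gradient} Let $g_m(F)=\Ex_W\dec_m(F+W)$. This function is smooth, with $\nabla g_m(F)=n\,\Ex_W[\dec_m(F+W)W]$. Bessel's inequality gives $\fro{\nabla g_m(F)}^2\le n\Var_W\dec_m(F+W)$. Let $D_m(F)$ be the skew-symmetric part of $\nabla g_m(F)F^T$, and put $D=D_M(F)$. From \eqref{eq:delta} and the bound on $|\dec_m|$, we get
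\begin{equation}\label{eq:grad}
\Ex(g_M(F)-\tr B)^2\le\delta^2,\qquad\Ex\fro D\le\sqrt n\,\delta,\qquad\fro D\le Cr\sqrt n .
\end{equation}
For the final subspace $K$ of the procedure, let $P=P_{K^\perp}$ and
\[
Y=PU^TDUP .
\]
The next two lemmas bound $\nuc Y$ from below and from above.

\begin{lemma}\label{lem:large}
If $\delta\le1/4$, then $\Ex\nuc Y\ge r/16$.
\end{lemma}
\begin{proof}
Condition on $(U,V,F_\perp,M)$ in $\mathcal G$, and let $r'=\dim K^\perp\ge3r/4\ge6$. Let $R$ be a Haar rotation in $SO(K^\perp)$, extended by the identity on $K$. Given what the procedure has revealed, $B$ is uniform among the orthogonal matrices with the revealed values on $K'$. Hence replacing $B$ by $RB$ preserves both its law and the subspace $K$. Put
\[
F_R=URBV^T+F_\perp,\qquad h(R)=g_M(F_R),\qquad\varphi(R)=\tr(PRB),
\]
and let $Y_R$ be the value of $Y$ at $F_R$.

The difference $\tr(RB)-\varphi(R)$ does not depend on $R$. We have $\Ex_R\varphi=0$ and $\Ex_R\varphi^2=\fro{PBP}^2/r'$. This ratio lies in $[2/3,1]$, because $r'-\dim K\le\fro{PBP}^2\le r'$. Therefore
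\begin{equation}\label{eq:cov}
\Ex_R[h\varphi]\ge\tfrac23-\big(\Ex_R(h-\tr(RB))^2\big)^{1/2}.
\end{equation}

Let $(e_a)$ be an orthonormal basis of $K^\perp$, let $A_{ab}=e_ae_b^T-e_be_a^T$, and let $\partial_{ab}$ differentiate along $t\mapsto e^{tA_{ab}}R$. Since $\sum_{a<b}A_{ab}^2=-(r'-1)P$, we have $\sum_{a<b}\partial_{ab}^2\varphi=-(r'-1)\varphi$. Also $\partial_{ab}F_R=UA_{ab}U^TF_R$, so $\partial_{ab}h=\langle Y_R,A_{ab}\rangle$. Integration by parts with respect to Haar measure gives
\[
(r'-1)\Ex_R[h\varphi]=\Ex_R\sum_{a<b}\langle Y_R,A_{ab}\rangle\tr(A_{ab}RB)=2\,\Ex_R\tr(Y_RRB)\le2\,\Ex_R\nuc{Y_R}.
\]
Combine this with \eqref{eq:cov} and $r'-1\ge r/2$, and integrate over $\mathcal G$. By \eqref{eq:grad}, $\frac4r\Ex\nuc Y\ge\frac23\cdot\frac34-\delta\ge\frac14$.
\end{proof}

\begin{lemma}\label{lem:small}
Let $\omega(x)=\min\{x,\sqrt x\}$. With probability at least $1-n^{-3}$,
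\[
\nuc Y\le C\left(\frac{s\sqrt r}n+\omega\Big(\frac\tau n\Big)\right)\fro D .
\]
\end{lemma}
\begin{proof}
Fix $B$. By homogeneity, we may normalize each nonzero $D_m(F)$ to have Frobenius norm $1$. The singular values of a real skew-symmetric matrix come in equal pairs. Let $\nu_1\ge\nu_2\ge\cdots$ be the values of the pairs of $D_m(F)$. For $1\le q\le r$, delete the top $q-1$ pairs from $D_m(F)$, divide by $\nu_q+r^{-1/2}$, and call the result $\Theta_{m,q}$. This matrix depends only on $(m,q,F)$, and satisfies $\|\Theta_{m,q}\|\le1$ and $\fro{\Theta_{m,q}}^2\le r$. Put $\tau'=\tau+s^2r/n$.

\emph{Step 1: a moment bound for fixed directions.} Fix a subspace $K$ of dimension $j$ and orthonormal vectors $a_1,b_1,\dots,a_q,b_q$ in $K^\perp$. Let
\[
\xi_m=n\sum_{i=1}^q(Ua_i)^T\Theta_{m,q}(Ub_i).
\]
We claim that
\begin{equation}\label{eq:moment}
\Ex\big[w_M(K,B^TK)\,e^{\xi_M/4}\big]\le e^{C(qs+\tau')}.
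\end{equation}
Choose $\Gamma\in O(r)$ whose first $j$ columns span $K$ and whose next $2q$ columns are the $a_i,b_i$. Change variables to $U\Gamma$ and $VB^T\Gamma$, and transform $p_m$ accordingly. Right rotations preserve the Gaussian law and commute with $\pi$. We may therefore assume that $B=\Gamma=I$ and $V=F^TU$.

Write $\psi_m=\psi_m(K,K)$ and $f_m=p_m\,w_m(K,K)$. Let $\mathcal A$ be the $\sigma$-algebra generated by $F$ and the first $j+2q$ columns of $U$. Both $\psi_m$ and $\xi_m$ are $\mathcal A$-measurable. By the Cauchy--Schwarz inequality, the left side of \eqref{eq:moment} is
\[
\sum_m\Ex\big[f_me^{\xi_m/4}\big]\le\Big(\underbrace{\sum_m\Ex\big[\psi_me^{\xi_m/2}\big]}_{I_1}\Big)^{1/2}\Big(\underbrace{\sum_m\Ex\frac{\Ex[f_m\mid\mathcal A]^2}{\psi_m}}_{I_2}\Big)^{1/2}.
\]

To bound $I_1$, fix $F$, which is independent of $U$. Replace $U$ by a Gaussian matrix using Lemma~\ref{lem:transfer}. Now $\psi_m$ and $\xi_m$ depend on disjoint sets of independent columns, and
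\[
\Ex e^{\xi_m/2}=\det\big(I-\Theta_{m,q}^T\Theta_{m,q}/4\big)^{-q/2}\le e^{qr/4}.
\]
Since $\sum_m\psi_m=1$ and $r\le s$, we get $I_1\le e^{\tau+qs}$.

To bound $I_2$, let $U^1,U^2$ be conditionally independent copies of $U$ given $\mathcal A$, and let $V^i=F^TU^i$. Then
\[
I_2=\sum_m\Ex\big[f_m(U^1,V^1)f_m(U^2,V^2)/\psi_m\big].
\]
The overlap matrix has the form $Q=(U^1)^TU^2=I_{j+2q}\oplus Q'$. Let $\Sigma=\left(\begin{smallmatrix}I&Q\\Q^T&I\end{smallmatrix}\right)$. The law of $(U^1,U^2)$ is invariant under left rotations, and $F$ is an independent Haar matrix. So, given $Q$, the pairs $(U^1,U^2)$ and $(V^1,V^2)$ are distributed as $O\Sigma^{1/2}$ and $O'\Sigma^{1/2}$ for independent uniform $n\times2r$ frames $O,O'$.

Replace $O,O'$ by Gaussian matrices using Lemma~\ref{lem:transfer}. The two copies still share their first $j$ columns. Condition on these columns, which determine $\psi_m$. For every subspace $A\subseteq K^\perp$, taking $H=H'=K+A$ in the definition of $w_m$ shows that, under the Gaussian law,
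\[
\Ex\big[f_m\mid UP_{K+A},\,VP_{K+A}\big]\le e^{\tau+2s\dim A}\,\psi_m .
\]
Apply Lemma~\ref{lem:spread} to the remaining columns of $U^i$ stacked on those of $V^i$, with $\mu=e^\tau\psi_m$, $\sigma=2s$, and correlation matrix $I_{2q}\oplus Q'$. Summing over $m$ gives
\[
I_2\le e^{3\tau+8qs}\,\Ex e^{4s\nuc{Q'}}.
\]
Next, $4s\nuc{Q'}\le4s\sqrt r\,\fro{Q'}\le\frac n8\fro{Q'}^2+32s^2r/n$. The matrix $Q'$ is the overlap of two independent uniform frames in dimension $n'=n-j-2q\ge n/2$. One more use of Lemma~\ref{lem:transfer} makes its entries i.i.d.\ $N(0,1/n')$, so
\[
\Ex\exp\big(\tfrac n8\fro{Q'}^2\big)\le n^{Cr^2}2^{r^2/2}\le e^\tau .
\]
This proves \eqref{eq:moment}.

\emph{Step 2: all directions at once.} Apply Markov's inequality to \eqref{eq:moment}, and take a union bound over $j$, $q$ and an $n^{-5}$-net of matrices $\Gamma$. Both $w_M$ and $e^{\xi_M/4}$ change by a bounded factor when $\Gamma$ moves to its nearest net point. So, with probability at least $1-n^{-3}$, we have $w_M(K,B^TK)e^{\xi_M/4}\le e^{C(qs+\tau')}$ for all $K$, $q$ and $a_i,b_i$ simultaneously. The final subspace of the procedure has weight $1$. For this subspace, we conclude that
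\begin{equation}\label{eq:xi}
\xi_M\le C(qs+\tau')\qquad\text{for all $q$ and all orthonormal }a_1,b_1,\dots,a_q,b_q\in K^\perp .
\end{equation}

\emph{Step 3: summing the singular values.} Let $y_1\ge y_2\ge\cdots$ be the values of the singular pairs of $Y$, padded with zeros. The matrix $Y_q=(\nu_q+r^{-1/2})PU^T\Theta_{M,q}UP$ has spectral norm at most $\nu_q$, and $Y-Y_q$ has rank at most $2q-2$. By Weyl's inequality, $y_{2q-1}$ is at most the value of the $q$th pair of $Y_q$. If that value is nonzero, apply \eqref{eq:xi} to the top $q$ singular pairs of $Y_q$. In all cases,
\[
y_{2q-1}\le(\nu_q+r^{-1/2})\min\left\{1,\ C\Big(\frac sn+\frac{\tau'}{qn}\Big)\right\}.
\]
We have $\nuc Y\le4\sum_{q\le r}y_{2q-1}$ and $\sum_{q\le r}(\nu_q+r^{-1/2})^2\le4$. Also, $\sum_{q\ge1}\min\{1,x/q\}^2\le C\omega(x)^2$ for all $x>0$. The Cauchy--Schwarz inequality now gives $\nuc Y\le C(s\sqrt r/n+\omega(\tau'/n))$. Finally, $\omega$ is subadditive, so $\omega(\tau'/n)\le\omega(\tau/n)+s\sqrt r/n$.
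\end{proof}

\minihead{Combining the Bounds} We always have $\nuc Y\le\sqrt r\,\fro D\le Cr^{3/2}\sqrt n$. The failure event of Lemma~\ref{lem:small} therefore contributes at most $r/32$ to $\Ex\nuc Y$. By Lemmas~\ref{lem:large} and~\ref{lem:small} and \eqref{eq:grad},
\[
\frac r{32}\le C\left(\frac{s\sqrt r}n+\omega\Big(\frac\tau n\Big)\right)\sqrt n\,\delta .
\]
Substitute $s=4(S+\tau)/r$ and $\tau=C_0r^2\log n$, and divide by $r$. The $\tau$ inside $s$ contributes $O(\sqrt{r/n}\,\log n)$. Since $r\le n/\log n$, this is dominated by the minimum in \eqref{eq:goal}. We have proved \eqref{eq:goal}.

It remains to choose $r$. Let $c_1$ be a sufficiently small constant.

If $(\log d)/\sqrt d\le\eps\le\eps_0$, take $r=\max\{8,\lfloor c_1\kappa\rfloor\}$. Then $r\eps\le\max\{8\eps_0,c_1\}$ and $\sqrt{r/n}\le r\eps$, so $\delta\le Cr\eps\le1/4$. Moreover,
\[
\delta\,\frac{r\log n}{\sqrt n}\le C(r\eps)^2\,\frac{\log n}{\eps\sqrt n}\le C(r\eps)^2 .
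\]
For small $c_1$ and $\eps_0$, the second term of \eqref{eq:goal} thus contributes at most $1/2$. Hence $S\ge cr^{3/2}\sqrt n/\delta\ge c\sqrt{nr}/\eps\ge cS_*$.

If $1/d\le\eps<(\log d)/\sqrt d$, take $r=\max\{8,\lfloor c_1\kappa/\log d\rfloor\}$. Since $\kappa\le\min\{d,1/\eps\}$, we have $r\le n/\log n$, and \eqref{eq:delta} gives $\delta\sqrt{\log n}\le C\sqrt{c_1}$ for large $d$. Again $\delta\le1/4$ and the second term of \eqref{eq:goal} contributes at most $1/2$. Hence
\[
S\ge\frac{c\,r^{3/2}\sqrt n}{r\eps+\sqrt{r/n}}\ge c\min\Big\{\frac{\sqrt{nr}}\eps,\ nr\Big\}\ge\frac{cS_*}{\log d}.
\]
Since $S=5\Sk(d,k,\eps)$, the theorem follows. \qed

\subsection{Proof of Theorem~\ref{thm:equiv}}\label{app:equiv}

We begin with the guarantee for Algorithm~\ref{alg:learn}.

\begin{lemma}\label{lem:experts}
Algorithm~\ref{alg:learn} uses $O(\log(N/\eps))$ bits. On every fixed sequence of $T$ loss vectors in $[0,1]^N$, its expected regret against the best expert is at most $21\eps T+3b^J$.
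\end{lemma}
\begin{proof}
A redraw requires $v<x\le1$, so $0\le v\le2$ at all times. Both $v$ and $\chi$ are multiples of $\eta$, and $0\le\chi\le L$ between rounds. This gives the memory bound. Rounding changes the regret by at most $\eps T$, so we work with the rounded losses. Let $x_t$ be the learner's loss in round $t$, $v_t$ the target at the start of that round, and $a_t$ the loss of the best expert. Fix the scale $j$ and put $p=b^{-j}$.

\emph{The loss is close to the target.} Over the marked rounds served by one draw of an expert, the sum of $x_t-v_t$ is at most $1/\eps+1\le2/\eps$. Each redraw raises $v$ by $\eta/\eps^2$, and each marked round lowers it by at most $\eta$. The number of redraws is therefore at most $\eps^2(2/\eta+\#\{\text{marked rounds}\})$. The mark of round $t$ is independent of $(x_t,v_t)$. Taking expectations and dividing by $p$ gives
\begin{equation}\label{eq:target}
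\Ex\sum_tx_t\le\Ex\sum_tv_t+2\eps T+b^J .
\end{equation}

\emph{The target is close to the best loss.} Let $T'$ be the largest multiple of $b^J$ that is at most $T$. Divide the first $T'$ rounds into blocks, each made of $b$ consecutive cells of length $1/p$. Fix a block. Let $\mu$ be the mean of $a_t$ on it, and let $\mu_1,\dots,\mu_b$ be the means on its cells. Call cell $u$ \emph{irregular} if $\sum_{i=u+1}^{u'}(\mu_i-\mu-\eps)>0$ for some $u'>u$, and \emph{regular} otherwise. Choose disjoint witnessing intervals greedily from the left. This shows that the fraction $\gamma$ of irregular cells satisfies
\begin{equation}\label{eq:gamma}
\gamma\le\frac1{\eps b}\sum_i|\mu_i-\mu|.
\end{equation}

Let round $t_0$ lie in a regular cell. For every later round $t_1$ in the block, $p\sum_{t_0<t\le t_1}(a_t-\mu-\eps)\le2$, because each of the two partial cells contributes at most $1$. Let $m_t$ be the indicator of a mark and let $z_t=a_t-\mu-2\eps$. Since $\Ex e^{\eps m_tz_t}\le e^{\eps p(z_t+\eps)}$, the process
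\[
\exp\Big(\eps\sum_{t_0<t\le t_1}m_tz_t-\eps p\sum_{t_0<t\le t_1}(z_t+\eps)\Big)
\]
is a nonnegative supermartingale in $t_1$. By the maximal inequality, the sums $\sum_{t_0<t\le t_1}m_tz_t$ stay at most $1/\eps$ throughout the block with probability at least $1-e^{-1+2\eps}\ge1/2$.

Call a redraw \emph{high} if it leaves $v\ge\mu+3\eps$. After a high redraw in a regular cell, the following holds with conditional probability at least $1/(2N)$: the best expert is drawn, and the sums above stay at most $1/\eps$. In that case there is no redraw during the next $L$ marked rounds, or until the block ends. Indeed, $v$ stays at least $\mu+3\eps-L\eta=\mu+2\eps$ during this time, so the uncapped credit stays nonnegative. A credit that reaches the cap $L$ cannot become negative within $L$ marked rounds either.

The block has $b$ marked rounds in expectation. The expected number of high redraws in regular cells is thus at most $2N(1+b/L)$. The expected number in irregular cells is at most $\gamma b$.

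The potential $\max\{v-\mu-3\eps,0\}$ lies in $[0,2]$. It rises only at high redraws, by at most $\eta/\eps^2$ each time. It falls by $\eta$ in every marked round with $v_t\ge\mu+4\eps$. The expected number of such marked rounds is therefore at most
\[
\frac2\eta+\frac{2N(1+b/L)+\gamma b}{\eps^2}\le b\Big(6\eps+\frac\gamma{\eps^2}\Big).
\]
Dividing by $p$ and using $v_t\le2$, we find that the average of $\Ex v_t$ over the block is at most $\mu+16\eps+2\gamma/\eps^2$.

\emph{Most scales have few irregular cells.} Let $e_j\in[0,1]$ be the mean square of the cell means at scale $j$ over the first $T'$ rounds. The average of $(\mu_i-\mu)^2$ at scale $j$ equals $e_j-e_{j+1}$. These differences sum to at most $1$. Averaged over scales and cells, $|\mu_i-\mu|$ is therefore at most $J^{-1/2}=\eps^4$. By \eqref{eq:gamma}, the average of $\gamma$ is at most $\eps^3$. Hence $\Ex\sum_tv_t\le\sum_ta_t+18\eps T+2b^J$. Together with \eqref{eq:target} and the rounding error, this proves the lemma.
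\end{proof}

Fix $\eps$-nets of the measurements in spectral norm and of the states of rank at most $k$ in nuclear norm. Each has size $\exp(O(d^2\log(1/\eps)))$. In both reductions below, states and measurements are first rounded to these nets, which changes $\tr(E\rho)$ by at most $2\eps$.

\minihead{From a Sketch to a Learner} Take an optimal sketch with error $\eps$, and include the encoder's coins in the seed. By Hoeffding's inequality and a union bound, there is a list of $\mathrm{poly}(d/\eps)$ seeds whose average error is at most $2\eps$ on every pair of net points. Make one expert for each combination of a listed seed and a message. Then $\log N=O(\Sk(d,k,\eps)+\log(d/\eps))$.

Fix any sequence and its best state $\rho$. Consider the experts that encode $\rho$, one for each listed seed. In every round, their predictions are on average within $4\eps$ of $\tr(E_t\rho)$. One of them therefore has total loss at most that of $\rho$ plus $4\eps T$. Lemma~\ref{lem:experts} now gives regret $O(\eps T)$ for all $T\ge b^J/\eps$. Rescaling $\eps$ proves the upper bound and the claim about the horizon.

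\minihead{From a Learner to a Sketch} Take an $S$-bit learner with expected regret at most $\eps T$. Let the seed consist of the learner's random string and a uniform round $t\in\{1,\dots,T\}$. The messages are the memory states, and the decoder is the learner's prediction rule in round $t$.

Fix a state $\rho$ in the net, and let $\mathcal D$ be any distribution on the net of measurements. An encoder can simulate $t-1$ rounds on i.i.d.\ measurements from $\mathcal D$ with losses $|y-\tr(E\rho)|$, and send the resulting memory state. Since $\rho$ has zero loss, the expected error of this encoder on a fresh $E\sim\mathcal D$ is at most $\eps$.

The error vectors of randomized encoders for $\rho$, indexed by the net of measurements, form a convex set. By the minimax theorem, a single encoder has error at most $2\eps$ on every measurement in the net. Adding the rounding error gives $\Sk(d,k,4\eps)\le S$. \qed

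\minihead{The Square Loss} We finally prove the claim of Section~\ref{sec:square}. On noiseless data, average square loss $\eps^2$ implies average absolute error at most $\eps$. The reduction from a learner to a sketch therefore applies unchanged.

For the upper bound, Theorem~\ref{thm:upper} gives an unbiased estimate of variance at most $\eps^2$, and clipping can only reduce its distance to a label $y\in[0,1]$. Thus $\Ex(\hat y-y)^2\le(\tr(E\rho)-y)^2+\eps^2$. Choose the list of seeds so that it preserves this inequality up to $\eps^2$ on $\eps^2$-nets of states, measurements and labels. Then apply Lemma~\ref{lem:experts} with accuracy $\eps^2$. The regret is $O(\eps^2T)$ and the memory is $O(S_*)$.

\end{document}
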